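# A One-Polynomial Convergence Proof for the Lanczos Method for Extreme Lorentz Eigenvalue Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the convergence theorem of Zhang, Shen, Yang, and Júdice for their Lanczos method for the extreme Lorentz eigenvalue problem. The theorem concerns the case in which the lowest eigenspace of the matrix meets the Lorentz cone only at the origin and the associated trust-region subproblem is nondegenerate. Its error bound is the smaller of two quantities, which come from two different polynomial approximation problems. We obtain both from one Chebyshev polynomial, by comparing a trial vector with its antipode. Under the same hypotheses, the argument also gives sharper bounds.

**Key words.** Lorentz eigenvalue problem, Lanczos method, trust-region subproblem, Chebyshev polynomial

**AMS subject classifications.** 65F15, 90C20, 90C33

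## 1. Introduction.

Let $A\in\mathbb R^{n\times n}$ be symmetric. The *extreme Lorentz eigenvalue problem* (ELE) is

$$\min\ \{q_A(\boldsymbol x)\triangleq \boldsymbol x^{\mathrm T}A\boldsymbol x\}\quad\text{s.t.}\quad \|\boldsymbol x\|_2=1,\ \ \boldsymbol x\in\mathbb K^n, \tag{1.1}$$

where $\mathbb K^n=\{\boldsymbol x:\|\boldsymbol x(2:n)\|_2\le \boldsymbol x(1)\}$ is the Lorentz cone. Its optimal value is nonnegative exactly when $A$ is Lorentz-copositive.

Zhang, Shen, Yang, and Júdice [11] solve (1.1) by a block Lanczos method called LaLoEig. If $\mathbb K^n$ contains an eigenvector for the smallest eigenvalue of $A$, then (1.1) is an ordinary eigenvalue problem. Otherwise it reduces to a trust-region subproblem (TRS) on a sphere. Their main convergence result [11, Theorem 4.2] bounds the errors in the value and in the solution in this second case, when the TRS is nondegenerate.

The proof in [11] invokes the analysis by Zhang, Shen, and Li [10] of the Lanczos method for TRS [3]. The resulting bound is a minimum of two terms. One comes from the Chebyshev residual polynomial. The other comes from the classical formula for the best uniform polynomial approximation of $1/(\eta-x)$ on $[-1,1]$ (see [7]). Later, Carmon and Duchi [1] and Jia and Wang [6] gave short proofs of geometric convergence with other prefactors, and Zhou, Bai, and Li [12] gave a Chebyshev analysis on the sphere. Related estimates appear in [2, 4, 9]. We know of no earlier argument that obtains both terms of the minimum from a single polynomial.

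Our proof does so, and it needs no best-approximation theorem. Let $\hat{\boldsymbol s}$ solve the nondegenerate TRS, and let $M$ be the Hessian of its Lagrangian. We show that the normalized Chebyshev trial vector $\boldsymbol v$ satisfies

$$\tau\,\|\boldsymbol v-\hat{\boldsymbol s}\|_M\le\|\boldsymbol v+\hat{\boldsymbol s}\|_M, \tag{1.2}$$

where $\tau>1$ is the usual Chebyshev growth factor. This inequality holds coordinate by coordinate, so the error caused by normalization needs no separate estimate. Two one-line bounds on its right-hand side then give the two terms.

The reductions in sections 2 and 3 are due to [11], and the multiplier and the identity (2.4) are standard in TRS theory [5, 8]. We reprove them in a few lines each. Rescaling a polynomial trial vector is the device of [10] and also appears in [1]. The contribution here is (1.2) and its use in place of the second approximation problem.

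Section 2 reduces ELE to a problem on the sphere, and section 3 describes the Lanczos approximation. The convergence theorem is stated and proved in section 4, and section 5 concludes.

**Notation.** We write $\boldsymbol e_1$ for the first coordinate vector, $\|\boldsymbol z\|_M^2=\boldsymbol z^{\mathrm T}M\boldsymbol z$, and $\mathcal K_k(A,G)=\operatorname{span}(G,AG,\dots,A^{k-1}G)$, with $\mathcal K_0=\{\boldsymbol 0\}$. The eigenspace of $A$ for its smallest eigenvalue is $\mathcal A_1$. We partition

$$A=\begin{bmatrix}a_{11}&\boldsymbol g^{\mathrm T}\\ \boldsymbol g&H\end{bmatrix}$$

and denote the eigenvalues of $H$ by $\omega_1\le\dots\le\omega_{n-1}$. Arithmetic is exact throughout.

## 2. Reducing the ELE problem.

### 2.1. Passing to the boundary.

**Lemma 2.1.** *If $\mathcal A_1\cap\mathbb K^n=\{\boldsymbol 0\}$, then every solution of (1.1) lies on the boundary of $\mathbb K^n$.*

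*Proof.* Let $\boldsymbol x$ be a solution with value $\lambda$. The quadratic form of $A-\lambda I$ is nonnegative on $\mathbb K^n$ and vanishes at $\boldsymbol x$. If $\boldsymbol x$ were interior, it would be an unconstrained local minimizer of this form. Then $(A-\lambda I)\boldsymbol x=\boldsymbol 0$ and $A-\lambda I\succeq0$, so $\boldsymbol x\in\mathcal A_1$, a contradiction. ∎

The unit vectors on the boundary are $\boldsymbol x=\frac1{\sqrt2}\left[\begin{smallmatrix}1\\ \boldsymbol s\end{smallmatrix}\right]$ with $\|\boldsymbol s\|_2=1$, and they satisfy

$$q_A(\boldsymbol x)=\tfrac12a_{11}+f(\boldsymbol s),\qquad f(\boldsymbol s)\triangleq\tfrac12\boldsymbol s^{\mathrm T}H\boldsymbol s+\boldsymbol g^{\mathrm T}\boldsymbol s. \tag{2.1}$$

Under the hypothesis of Lemma 2.1, ELE is therefore equivalent to

$$\min_{\|\boldsymbol s\|_2=1}f(\boldsymbol s). \tag{2.2}$$

### 2.2. The subproblem on the sphere.

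Problem (2.2) is called *degenerate* if $\boldsymbol g\perp\ker(H-\omega_1I)$ and $\|(H-\omega_1I)^\dagger\boldsymbol g\|_2\le1$, and *nondegenerate* otherwise [5].

Suppose it is nondegenerate. On $(-\omega_1,\infty)$, the continuous function $\varrho\mapsto\|(H+\varrho I)^{-1}\boldsymbol g\|_2$ decreases strictly from a limit in $(1,\infty]$ to $0$. Let $\hat\varrho$ be the point where it equals $1$, and put

$$M=H+\hat\varrho I,\qquad \hat{\boldsymbol s}=-M^{-1}\boldsymbol g,\qquad \alpha=\omega_1+\hat\varrho>0,\qquad \beta=\omega_{n-1}+\hat\varrho=\|M\|_2 .$$

Then

$$M\hat{\boldsymbol s}=-\boldsymbol g,\qquad \|\hat{\boldsymbol s}\|_2=1,\qquad \alpha\le\|\boldsymbol g\|_2\le\beta. \tag{2.3}$$

On the unit sphere, $f(\boldsymbol s)=\frac12\boldsymbol s^{\mathrm T}M\boldsymbol s-\boldsymbol s^{\mathrm T}M\hat{\boldsymbol s}-\frac12\hat\varrho$. Completing the square gives

$$f(\boldsymbol s)-f(\hat{\boldsymbol s})=\tfrac12\|\boldsymbol s-\hat{\boldsymbol s}\|_M^2\qquad\text{whenever }\|\boldsymbol s\|_2=1. \tag{2.4}$$

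Thus $\hat{\boldsymbol s}$ is the unique solution of (2.2), and $\hat\varrho$ is its Lagrange multiplier. If also $\mathcal A_1\cap\mathbb K^n=\{\boldsymbol 0\}$, then $\hat{\boldsymbol x}=\frac1{\sqrt2}\left[\begin{smallmatrix}1\\ \hat{\boldsymbol s}\end{smallmatrix}\right]$ is the unique solution of (1.1).

## 3. The Lanczos approximation.

LaLoEig starts from a block $G_1\in\mathbb R^{n\times b}$ with orthonormal columns, the first of which is $\boldsymbol e_1$. After $k$ steps it has an orthonormal basis $Q_k=\operatorname{diag}(1,\widehat Q_k)$ of $\mathcal K_k(A,G_1)$. Set

$$\mathcal S_k\triangleq\operatorname{span}(\widehat Q_k)=\{\boldsymbol x(2:n):\boldsymbol x\in\mathcal K_k(A,G_1)\}.$$

When $\mathcal S_k\ne\{\boldsymbol 0\}$, the boundary approximation of LaLoEig is

$$\hat{\boldsymbol x}_k=\frac1{\sqrt2}\begin{bmatrix}1\\ \boldsymbol s_k\end{bmatrix},\qquad \boldsymbol s_k\in\operatorname*{argmin}_{\boldsymbol s\in\mathcal S_k,\ \|\boldsymbol s\|_2=1}f(\boldsymbol s). \tag{3.1}$$

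*Remark 3.1.* Definition (3.1) is the one used in [11, Remark 3.1 and the proof of Theorem 4.2]. In the coordinates $\boldsymbol s=\widehat Q_k\boldsymbol y$, the linear term of $f$ is $\boldsymbol g^{\mathrm T}\widehat Q_k\boldsymbol y$. Formula (3.9) of [11] writes it as $\|\boldsymbol g\|_2\boldsymbol e_1^{\mathrm T}\boldsymbol y$. This presupposes that $\widehat Q_k\boldsymbol e_1=\boldsymbol g/\|\boldsymbol g\|_2$, as happens for $b=1$. For general $b$, that formula must be read as (3.1).

**Lemma 3.1.** *For every $k\ge1$, $\mathcal K_{k-1}(H,\boldsymbol g)\subseteq\mathcal S_k$.*

*Proof.* If $\boldsymbol z\in\mathcal S_j$, then $\left[\begin{smallmatrix}0\\ \boldsymbol z\end{smallmatrix}\right]\in\mathcal K_j(A,G_1)$, because this space contains $\boldsymbol e_1$. The formulas

$$A\boldsymbol e_1=\begin{bmatrix}a_{11}\\ \boldsymbol g\end{bmatrix},\qquad A\begin{bmatrix}0\\ \boldsymbol z\end{bmatrix}=\begin{bmatrix}\boldsymbol g^{\mathrm T}\boldsymbol z\\ H\boldsymbol z\end{bmatrix}$$

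show that $\boldsymbol g\in\mathcal S_2$ and $H\mathcal S_j\subseteq\mathcal S_{j+1}$. Hence $H^j\boldsymbol g\in\mathcal S_{j+2}\subseteq\mathcal S_k$ for $0\le j\le k-2$. ∎

## 4. Convergence analysis.

Let (2.2) be nondegenerate, and assume $\omega_1<\omega_{n-1}$, which is needed for $\eta$ below to be defined. Put

$$\varkappa=\frac\beta\alpha,\qquad \eta=\frac{\varkappa+1}{\varkappa-1}=\frac{\beta+\alpha}{\beta-\alpha},\qquad t=\eta+\sqrt{\eta^2-1}>1 .$$

We use only two facts about the Chebyshev polynomial $\mathscr T_m$ of degree $m$: it satisfies $|\mathscr T_m|\le1$ on $[-1,1]$, and $\mathscr T_m(\eta)=\frac12(t^m+t^{-m})$. The convergence factor of [11, (4.8)] is

$$\zeta_k=\min\Big\{\xi_k,\frac1{\tau_k}\Big\},\qquad\text{where}\quad \xi_k=\frac{2\|\boldsymbol g\|_2\,t^{2-k}}{(\beta-\alpha)(\eta^2-1)},\qquad \tau_k=\mathscr T_{k-1}(\eta). \tag{4.1}$$

The following lemma is the key step.

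**Lemma 4.1.** *Under the above assumptions, for each $k\ge2$ there is a unit vector $\boldsymbol v\in\mathcal K_{k-1}(H,\boldsymbol g)$ such that*

$$\tau_k\|\boldsymbol v-\hat{\boldsymbol s}\|_M\le\|\boldsymbol v+\hat{\boldsymbol s}\|_M. \tag{4.2}$$

*Proof.* Write $\tau=\tau_k>1$. The polynomial

$$p(\mu)=\tau-\mathscr T_{k-1}\Big(\frac{\beta+\alpha-2\mu}{\beta-\alpha}\Big)$$

has degree $k-1$, vanishes at $0$, and maps $[\alpha,\beta]$ into $J=[\tau-1,\tau+1]$. By (2.3), the vector $p(M)\hat{\boldsymbol s}$ lies in $\mathcal K_{k-1}(M,\boldsymbol g)=\mathcal K_{k-1}(H,\boldsymbol g)$, and its length $c=\|p(M)\hat{\boldsymbol s}\|_2$ lies in $J$. Take $\boldsymbol v=p(M)\hat{\boldsymbol s}/c$.

The ratio of any two numbers in $J$ is at most $(\tau+1)/(\tau-1)$. Rearranged, this says that

$$\tau|y-c|\le y+c\qquad\text{for all }y\in J.$$

In an orthonormal eigenbasis of $M$, with eigenvalues $\mu_i$, we have $v_i\pm\hat s_i=(p(\mu_i)\pm c)\hat s_i/c$. Therefore $\tau|v_i-\hat s_i|\le|v_i+\hat s_i|$ for every $i$. Squaring, multiplying by $\mu_i$, and summing gives (4.2). ∎

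**Theorem 4.1.** *Suppose that $\mathcal A_1\cap\mathbb K^n=\{\boldsymbol 0\}$, that (2.2) is nondegenerate, and that $\omega_1<\omega_{n-1}$. Let the first column of $G_1$ be $\boldsymbol e_1$. Then, for every $k\ge1$ with $\mathcal S_k\neq\{\boldsymbol 0\}$, the approximation (3.1) satisfies*

$$0\le q_A(\hat{\boldsymbol x}_k)-q_A(\hat{\boldsymbol x})\le2\|H+\hat\varrho I\|_2\,\zeta_k^2, \tag{4.3}$$

$$\|\hat{\boldsymbol x}_k-\hat{\boldsymbol x}\|_2\le\sqrt{2\varkappa}\;\zeta_k. \tag{4.4}$$

*For $k\ge2$, we have the sharper estimate*

$$q_A(\hat{\boldsymbol x}_k)-q_A(\hat{\boldsymbol x})\le2\min\Big\{\frac{\beta}{\tau_k^2},\ \frac{\|\boldsymbol g\|_2}{\tau_k^2-1}\Big\}\le2\beta\zeta_k^2. \tag{4.5}$$

*Proof.* Let $E=q_A(\hat{\boldsymbol x}_k)-q_A(\hat{\boldsymbol x})$. By (2.1) and (2.4),

$$E=\tfrac12\|\boldsymbol s_k-\hat{\boldsymbol s}\|_M^2\ge\tfrac\alpha2\|\boldsymbol s_k-\hat{\boldsymbol s}\|_2^2=\alpha\|\hat{\boldsymbol x}_k-\hat{\boldsymbol x}\|_2^2 .$$

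So $E\ge0$, and (4.4) follows from (4.3).

Let $k\ge2$. Take $\boldsymbol v$ from Lemma 4.1 and set $\delta=\frac12\|\boldsymbol v-\hat{\boldsymbol s}\|_M^2$. By Lemma 3.1, $\boldsymbol v$ is feasible in (3.1), so $E\le\delta$. Since $\boldsymbol v$ and $\hat{\boldsymbol s}$ are unit vectors and $M\hat{\boldsymbol s}=-\boldsymbol g$,

$$\tfrac12\|\boldsymbol v+\hat{\boldsymbol s}\|_M^2\le2\beta\qquad\text{and}\qquad \tfrac12\|\boldsymbol v+\hat{\boldsymbol s}\|_M^2=\delta-2\boldsymbol g^{\mathrm T}\boldsymbol v\le\delta+2\|\boldsymbol g\|_2 .$$

Hence (4.2) gives $\tau_k^2\delta\le2\beta$ and $(\tau_k^2-1)\delta\le2\|\boldsymbol g\|_2$. This is the first inequality in (4.5).

The second inequality in (4.5) is arithmetic. We have $(\beta-\alpha)^2(\eta^2-1)=4\alpha\beta$ and

$$\sqrt{\tau_k^2-1}=\tfrac12(t^{k-1}-t^{1-k})\ge\tfrac12t^{k-2}(t-t^{-1})=t^{k-2}\sqrt{\eta^2-1}.$$

Together with $\|\boldsymbol g\|_2\ge\alpha$, these give

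$$\beta\xi_k^2=\frac{\|\boldsymbol g\|_2}{\alpha}\cdot\frac{\|\boldsymbol g\|_2}{t^{2k-4}(\eta^2-1)}\ge\frac{\|\boldsymbol g\|_2}{\tau_k^2-1}. \tag{4.6}$$

This proves (4.5), and hence (4.3) for $k\ge2$.

It remains to check $k=1$, which can occur only for $b\ge2$. Put $\gamma=\frac12(1+\|\boldsymbol g\|_2/\beta)\in[\frac12,1]$. Since $t\ge\eta$, we have $\xi_1\ge\|\boldsymbol g\|_2(\alpha+\beta)/(2\alpha\beta)\ge\gamma$, and so $\zeta_1\ge\gamma$. Also $\boldsymbol g^{\mathrm T}\boldsymbol s_1\le0$, because $-\boldsymbol s_1$ is feasible in (3.1). Therefore

$$E=\tfrac12\big(\|\boldsymbol s_1\|_M^2+2\boldsymbol g^{\mathrm T}\boldsymbol s_1-\boldsymbol g^{\mathrm T}\hat{\boldsymbol s}\big)\le\tfrac12(\beta+\|\boldsymbol g\|_2)=\beta\gamma\le2\beta\zeta_1^2. \qquad∎$$

*Remark 4.1.* Theorem 4.1 contains [11, Theorem 4.2].

1. Inequality (4.3) is (4.6) of [11], where $\hat\varrho$ is the multiplier for the unshifted matrix $H$. Inequality (4.4) is (4.7) of [11], with the constant $2$ reduced to $\sqrt2$.

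2. The rank assumptions on the Lanczos blocks made in [11] are not needed. Neither is nondegeneracy of the projected problem, since any minimizer in (3.1) will do.

3. Nondegeneracy of (2.2) is what makes $\varkappa$ finite. If (2.2) is degenerate, the bounds can only be read with $\hat\varrho=-\omega_1$, $\varkappa=\infty$, and $\zeta_k=1$. Then (4.4) is vacuous, and (4.3) still holds. Indeed, adding a suitable null vector of $M$ to $-M^\dagger\boldsymbol g$ gives a unit vector $\hat{\boldsymbol s}$ with $M\hat{\boldsymbol s}=-\boldsymbol g$. Identity (2.4) remains valid with $M\succeq0$ and yields $E\le2\beta$.

*Remark 4.2.* The gain in (4.5) can be large. As $k\to\infty$, the ratio of $\|\boldsymbol g\|_2/(\tau_k^2-1)$ to $\beta\zeta_k^2$ tends to

$$\max\Big\{\frac{\|\boldsymbol g\|_2}{\beta},\ \frac{\alpha}{\|\boldsymbol g\|_2}(1-t^{-2})^2\Big\}\le\frac1\varkappa\max\Big\{\frac{\|\boldsymbol g\|_2}{\alpha},\ 16\Big\},$$

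where we used $1-t^{-2}=4\sqrt\varkappa/(\sqrt\varkappa+1)^2$. When $\|\boldsymbol g\|_2$ is comparable to $\alpha$, the bound on the value thus improves asymptotically by a factor of order $\varkappa$.

## 5. Concluding remarks.

We have derived the convergence theorem for LaLoEig in the nondegenerate boundary case from the single inequality (4.2). By (2.4), that inequality reads

$$f(\boldsymbol v)-f(\hat{\boldsymbol s})\le\frac{f(-\boldsymbol v)-f(\hat{\boldsymbol s})}{\tau_k^2}.$$

In words, the objective error of the Chebyshev trial vector is at most $\tau_k^{-2}$ times that of its antipode. The two terms in the convergence factor correspond to two elementary bounds on the error at the antipode. Lemma 4.1 does not involve the cone, so it applies equally to the Lanczos method for any nondegenerate problem of the form (2.2) with $\omega_1<\omega_{n-1}$.
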